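\documentclass[letterpaper,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Threshold Structure for Discounted Age of Information in Single-Source Integrated Sensing and Communication Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Zanni, Assaad, and Soleymani on the age of information (AoI) in a single-source integrated sensing and communication (ISAC) system. In each slot, a base station senses, communicates, or does both, so as to minimize the discounted sum of the monitor AoI and the action costs. Communication is assumed to be the most reliable mode, sensing the cheapest, and the joint mode the least reliable and the most expensive. The theorem states that, under an upper bound on the discount factor, some optimal policy passes from sensing to the joint mode to communication as the monitor AoI grows, with a sensing threshold that is nondecreasing in the base station AoI. Our proof follows one quantity, the value of the sample stored at the base station. This quantity obeys a recursion along the diagonals of the state space, inherits two monotonicity properties from that recursion, and vanishes exactly where sensing is optimal. The proof also shows that the sensing threshold, while finite, grows by at least one with each unit of base station AoI. Under the same ordering of reliabilities and costs, a separate argument extends these conclusions to every discount factor in $(0,1)$.
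\end{abstract}

\section{Introduction}\label{sec:introduction}

A remote monitor can act well only if what it knows about a physical process is recent. The age of information (AoI), which is the time elapsed since the monitor's newest sample was generated, is the usual measure of this requirement \cite{kaul,yates}. When samples must first be acquired by a base station and then forwarded, two ages matter: the age $m$ of the monitor's sample and the age $b$ of the sample stored at the base station.

Markov decision processes (MDPs) with two such ages have been studied in several settings. Zhou and Saad \cite{zhou} considered joint sampling and updating. Gong, Zhu, Chen, and Ma \cite{gong} and Banerjee and Ulukus \cite{banerjee} obtained optimal two-threshold policies for a sensor that may idle, retransmit, or send a new sample. In the last two works, acquiring a sample always succeeds. Soleymani, Assaad, and Baras \cite{soleymani} studied an integrated sensing and communication (ISAC) system in which sensing and communication compete for each slot and may both fail, and they obtained a monotone switching curve.

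The work closest to ours is that of Zanni, Assaad, and Soleymani \cite{zanni}, who added a joint sensing and communication mode. Their main result, \cite[Theorem~1]{zanni}, assumes ordered success probabilities, ordered costs, and an upper bound on the discount factor. It states that, as $m$ grows, the optimal action moves from sensing to the joint mode to communication, and that the first threshold is nondecreasing in $b$.

Their proof has ten lemmas. Its hardest part is the dependence on $b$, which rests on the following inequality for the optimal value function \cite[Lemma~8]{zanni}:
\begin{equation}\label{eq:dominance}
V(m,b+1)-V(m,b)\le V(b+1,b+1)-V(b,b).
\end{equation}
It is obtained from a series expansion of the diagonal increments, followed by an action-by-action estimate of the supremum of the vertical increments. The argument of \cite{soleymani} relies on the same inequality, and a version of it appears in \cite[Lemma~5]{gong}.

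In this paper, we avoid \eqref{eq:dominance} altogether. We study
\[
P(m,b):=V(m,m)-V(m,b),
\]
the amount that the base station would lose by discarding its stored sample. We show that $P$ does not decrease when the monitor's sample alone gets older, and does not increase when both samples get older together. It follows that sensing is optimal exactly when the stored sample is worthless, and the shape of the sensing region can be read off at once.

Several ingredients have earlier sources. The constants in Lemma~\ref{lem:envelope}, their link with the bound on the discount factor, the optimality of sensing on the diagonal, and the comparison of the joint mode with communication all come from \cite{zanni}. Each is proved again below. In related models, \cite[Lemma~3]{banerjee} identifies a diagonal state with an empty buffer, and \cite[Corollary~1]{gong} shows that the value function stops depending on the age of a sufficiently stale packet. Writing a value function as an envelope of affine functions is a device familiar from partially observed MDPs \cite{smallwood}, and subtracting $V(m,m)$ is akin to potential-based reward shaping \cite{ng}. Our last step is modeled on the monotone case of optimal stopping, due to Chow and Robbins \cite{chow}.

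\subsection{Contributions and Organization}

All results concern the single process-monitor model of \cite{zanni}, with the ordering \eqref{eq:ordering} of probabilities and costs.
\begin{itemize}
\item We prove \cite[Theorem~1]{zanni} in full from three short lemmas. The only result we import is the standard Bellman equation for nonnegative costs. We need no induction over value iterates, no series for the diagonal increments, and no upper bound on the vertical increments. The proof also gives the sharper inequality $\tau_1(b+1)\ge\tau_1(b)+1$ for the sensing threshold $\tau_1$.
\item We then remove the bound on the discount factor. The threshold structure was observed numerically beyond that bound in \cite{zanni}, but was not proved there. This extension is not needed for the first result.
\end{itemize}

Section~\ref{sec:formulation} recalls the model. Section~\ref{sec:single} contains the complete proof of the threshold theorem. Section~\ref{sec:all} treats arbitrary discount factors, and Section~\ref{sec:conclusions} closes the paper.

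\section{Problem Formulation}\label{sec:formulation}

We use the model of \cite{zanni} and write $(m,b)$ for the pair denoted there by $(\alpha^m,\alpha^b)$.

\subsection{System Model}

In each slot, the base station takes an action $u\in\{0,1,2\}$. Action $0$ ($\mathsf{sense}$) tries to acquire a new sample. Action $1$ ($\mathsf{comm}$) tries to deliver the stored sample to the monitor. Action $2$ ($\mathsf{joint}$) tries to deliver the stored sample and acquire a new one, and its two parts succeed or fail together. Action $u$ costs $c_u$ and, given the past, succeeds with probability $\lambda_u$. The base station observes the outcome. As in \cite{zanni}, we always suppose that
\begin{equation}\label{eq:ordering}
0<\lambda_2\le\lambda_0\le\lambda_1<1,\qquad 0\le c_0\le c_1\le c_2 .
\end{equation}

\subsection{Freshness Metric}

The state $s=(m,b)$ records the AoI at the monitor and at the base station. It belongs to
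\[
\mathcal S:=\{(m,b)\in\mathbb N^2: m\ge b\ge1\}.
\]
Put $s^{+k}:=(m+k,b+k)$. A failed action leads from $s$ to $s^{+1}$. A successful action $u$ leads to $s_u$, where
\[
s_0=(m+1,1),\quad s_1=(b+1,b+1),\quad s_2=(b+1,1).
\]

\subsection{Performance Criterion and Optimization Problem}

Let $(m_k,b_k)$ and $u_k$ be the state and the action in slot $k$. For a discount factor $\gamma\in(0,1)$, the optimal value function is
\begin{equation}\label{eq:problem}
V(s):=\inf_\pi\ \mathbb E^\pi_s\Bigl[\sum_{k=0}^\infty\gamma^k(m_k+c_{u_k})\Bigr],
\end{equation}
where $\pi$ ranges over all policies. Since $m_k\le m+k$, we have $0\le V(m,b)\le Cm$ for some constant $C$.

We use the following standard fact \cite{strauch}, \cite[Ch.~4]{sennott}. In a discounted MDP with countably many states, finitely many actions, and nonnegative costs, the optimal value function satisfies the Bellman equation, and any stationary deterministic policy that attains the minimum in it is optimal from every initial state. Here the equation reads
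\begin{align}
V(s)&=\min_u Q_u(s),\label{eq:bellman}\\
Q_u(s)&:=m+c_u+\gamma\lambda_uV(s_u)+\gamma(1-\lambda_u)V(s^{+1}).\label{eq:Q}
\end{align}
We call an action \emph{optimal at $s$} if it attains the minimum in \eqref{eq:bellman}.

The theorem of \cite{zanni} is proved there under one more hypothesis, which we keep in Section~\ref{sec:single} and drop in Section~\ref{sec:all}.

\begin{assumption}
The discount factor satisfies
\begin{equation}\label{eq:assumption}
\gamma\le\frac{\lambda_2}{\lambda_0\lambda_1+\lambda_2(1-\lambda_1)}.
\end{equation}
\end{assumption}

\section{Single Process-Monitor Scenario}\label{sec:single}

In this section, we state and prove the threshold theorem.

\subsection{Structure of the Optimal Policy}

\begin{theorem}\label{th:main}
Let \eqref{eq:ordering} and \eqref{eq:assumption} hold. Then there are functions $\tau_1\le\tau_2$ from $\mathbb N$ to $\mathbb N\cup\{+\infty\}$, with $\tau_1$ nondecreasing, such that the stationary deterministic policy
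\[
u^*(m,b)=
\begin{cases}
\mathsf{sense}, & \text{if } m\le\tau_1(b),\\
\mathsf{joint}, & \text{if } \tau_1(b)<m\le\tau_2(b),\\
\mathsf{comm}, & \text{if } m>\tau_2(b)
\end{cases}
\]
is optimal from every state of $\mathcal S$.

Moreover, $\tau_1(b+1)\ge\tau_1(b)+1$ for all $b$, with $\infty+1=\infty$, and sensing is optimal at $(m,b)$ if and only if $V(m,b)=V(m,m)$.
\end{theorem}

The first paragraph is \cite[Theorem~1]{zanni}. The second is a by-product of our proof.

\subsection{Proof of Theorem \ref{th:main}}

We first describe $V$ on the two edges of $\mathcal S$. We then derive a recursion for the value of the stored sample whose rewards involve only those edges. The thresholds follow from the monotonicity of these rewards.

\subsubsection{The Value Function on the Edges}
Define
\[
D(n):=V(n,n),\qquad F(n):=V(n,1).
\]
For a sequence $f$, write $f'(n):=f(n+1)-f(n)$, and call $f$ concave if $f'$ is nonincreasing.

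\begin{lemma}\label{lem:envelope}
The function $V$ is nondecreasing in each coordinate. The sequences $D$ and $F$ are concave, and their increments lie between
\[
L:=\frac1{1-\gamma+\gamma\lambda_1}\qquad\text{and}\qquad U:=\frac1{1-\gamma}.
\]
\end{lemma}

\begin{proof}
A \emph{plan} is a rule that chooses each action as a function of the past successes and failures alone. Every plan can be used from every initial state, and a deterministic policy started at a given state is a plan. Hence $V(m,b)$ is the least cost of a plan started at $(m,b)$.

Fix a plan. The law of its actions and outcomes does not depend on $(m,b)$. These actions and outcomes determine which sample the monitor holds at time $k$. It is the monitor's initial sample, of age $m+k$, or the base station's initial sample, of age $b+k$, or a later sample, whose age does not involve $(m,b)$. The cost of the plan is therefore
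\[
xm+yb+z,
\]
where $x,y,z\ge0$ depend only on the plan, and $x$ and $y$ are the expected discounted times for which the monitor holds the two initial samples. In particular, $x+y\le U$. Each slot produces a delivery with conditional probability at most $\lambda_1$, so $x\ge\sum_{k\ge0}\gamma^k(1-\lambda_1)^k=L$.

Thus $V$ is a minimum of coordinatewise nondecreasing functions. Also, $D$ and $F$ are minima of affine functions whose slopes, $x+y$ and $x$ respectively, lie in $[L,U]$. Such minima are concave and have increments in $[L,U]$.
\end{proof}

Clearing denominators shows that \eqref{eq:assumption} is equivalent to $\lambda_0L\ge(\lambda_0-\lambda_2)U$. By Lemma~\ref{lem:envelope}, it implies
\begin{equation}\label{eq:slope}
\lambda_0F'(n)\ge(\lambda_0-\lambda_2)D'(n)\qquad\text{for all } n\ge2 .
\end{equation}
We make no other use of \eqref{eq:assumption}.

\subsubsection{The Value of the Stored Sample}
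Set
\begin{align*}
P(m,b)&:=D(m)-V(m,b),\\
p(m)&:=P(m,1)=D(m)-F(m).
\end{align*}
Then $P(m,m)=0$, and $0\le P(m,b)\le Cm$ by Lemma~\ref{lem:envelope}. Define the rewards $r_0:=0$ and
\begin{align}
r_1(m,b)&:=c_0-c_1+\gamma\lambda_1\bigl[D(m+1)-D(b+1)\bigr]\notag\\
&\qquad-\gamma\lambda_0\,p(m+1),\label{eq:r1}\\
r_2(m,b)&:=c_0-c_2+\gamma\lambda_2\bigl[F(m+1)-F(b+1)\bigr]\notag\\
&\qquad-\gamma(\lambda_0-\lambda_2)\,p(m+1).\label{eq:r2}
\end{align}
These compare an action with sensing. The bracket is the gain from a delivery, and the last term is the price of a reduced chance of acquiring a new sample.

\begin{lemma}\label{lem:recursion}
Sensing is optimal at every state $(m,m)$. For every $s\in\mathcal S$,
\begin{equation}\label{eq:recursion}
P(s)=\max_u\bigl\{r_u(s)+\gamma(1-\lambda_u)P(s^{+1})\bigr\},
\end{equation}
and the maximizers are exactly the actions optimal at $s$.
\end{lemma}

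\begin{proof}
Let $s=(m,b)$. By \eqref{eq:Q},
\begin{align*}
Q_0(m,m)&=m+c_0+\gamma D(m+1)-\gamma\lambda_0\,p(m+1),\\
Q_u(s)&=m+c_u+\gamma D(m+1)-\gamma(1-\lambda_u)P(s^{+1})\\
&\qquad-\gamma\lambda_u\bigl[D(m+1)-V(s_u)\bigr].
\end{align*}
The bracket equals $p(m+1)$ for $u=0$, $D(m+1)-D(b+1)$ for $u=1$, and $p(m+1)+F(m+1)-F(b+1)$ for $u=2$. Subtracting gives
\begin{equation}\label{eq:identity}
Q_0(m,m)-Q_u(s)=r_u(s)+\gamma(1-\lambda_u)P(s^{+1}).
\end{equation}
If $b=m$, then $P(s^{+1})$ and the brackets in \eqref{eq:r1}--\eqref{eq:r2} vanish, so the right-hand side is nonpositive by \eqref{eq:ordering}. Hence sensing is optimal at $(m,m)$, and $Q_0(m,m)=D(m)$. For general $s$, the left-hand side of \eqref{eq:identity} is therefore $D(m)-Q_u(s)$. Maximizing over $u$ proves the remaining claims.
\end{proof}

To pass from the rewards to $P$, we use an elementary observation. If a sequence $\delta_k\ge0$ grows at most linearly, then
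\begin{equation}\label{eq:vanish}
\delta_k\le\gamma\delta_{k+1}\ \text{for all }k
\quad\Longrightarrow\quad \delta_k=0\ \text{for all }k,
\end{equation}
because $\delta_k\le\gamma^j\delta_{k+j}\to0$ as $j\to\infty$.

\begin{lemma}\label{lem:monotone}
If \eqref{eq:slope} holds, then for every $(m,b)\in\mathcal S$,
\[
P(m+1,b+1)\le P(m,b)\le P(m+1,b).
\]
\end{lemma}

\begin{proof}
We first note that larger rewards give a larger $P$. Suppose that two states $s,t$ satisfy $r_u(s^{+k})\le r_u(t^{+k})$ for all $u$ and all $k\ge0$. Let $\delta_k$ be the positive part of $P(s^{+k})-P(t^{+k})$. Taking a maximizer of \eqref{eq:recursion} at $s^{+k}$ and using the same action at $t^{+k}$ gives $\delta_k\le\gamma\delta_{k+1}$. By \eqref{eq:vanish}, $P(s)\le P(t)$. It therefore suffices to prove each of the two inequalities, throughout $\mathcal S$, for $r_1$ and $r_2$ in place of $P$.

We begin with the right-hand inequality. For $u\in\{1,2\}$,
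\begin{multline*}
r_u(m+1,b)-r_u(m,b)\\
=\gamma\bigl[\lambda_0F'(m+1)+(\lambda_u-\lambda_0)D'(m+1)\bigr].
\end{multline*}
This is nonnegative for $u=1$ because $\lambda_1\ge\lambda_0$, and for $u=2$ by \eqref{eq:slope}. Hence $P(m,b)\le P(m+1,b)$. In particular, $p$ is nondecreasing.

Now replace $(m,b)$ by $(m+1,b+1)$ in \eqref{eq:r1}--\eqref{eq:r2}. The brackets do not increase, because $D$ and $F$ are concave and $m\ge b$. The subtracted multiples of $p(m+1)$ do not decrease, because $p$ is nondecreasing and $\lambda_0\ge\lambda_2$. Hence $r_u(m+1,b+1)\le r_u(m,b)$, which gives the left-hand inequality.
\end{proof}

\subsubsection{Threshold Structure of the Optimal Policy}
It remains to identify the sensing region with the zero set of $P$.

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma~\ref{lem:recursion}, sensing is optimal at $s$ if and only if $P(s)=\gamma(1-\lambda_0)P(s^{+1})$. By Lemma~\ref{lem:monotone}, $0\le P(s^{+1})\le P(s)$, so this equality holds if and only if $P(s)=0$. Define
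\[
\tau_1(b):=\sup\{m\ge b: P(m,b)=0\}.
\]
Since $P(b,b)=0$ and $P$ is nondecreasing in $m$, sensing is optimal exactly when $m\le\tau_1(b)$. Since $P(m,b)=0$ forces $P(m+1,b+1)=0$, we have $\tau_1(b+1)\ge\tau_1(b)+1$.

For $m>\tau_1(b)$, the better of actions $1$ and $2$ is optimal. By \eqref{eq:Q}, the difference $Q_2-Q_1$ depends on $m$ only through the term $\gamma(\lambda_1-\lambda_2)V(m+1,b+1)$, so it is nondecreasing in $m$. Let $\tau_2(b)$ be the supremum of all $m\ge b$ such that $m\le\tau_1(b)$ or $Q_2(m,b)<Q_1(m,b)$. Then $\tau_2(b)\ge\tau_1(b)$, the joint action is optimal for $\tau_1(b)<m\le\tau_2(b)$, and communication is optimal for $m>\tau_2(b)$. Thus $u^*$ attains the minimum in \eqref{eq:bellman} at every state, and it is an optimal policy.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{th:main}, sensing is optimal at $s$ if and only if $r_1(s)\le0$ and $r_2(s)\le0$. Indeed, $P(s)=0$ implies both inequalities by \eqref{eq:recursion}. Conversely, they give $P(s)\le\gamma P(s^{+1})\le\gamma P(s)$, so $P(s)=0$. This is the one-step look-ahead rule of monotone stopping problems \cite{chow}, where stopping means giving up the stored sample.
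\end{remark}

\section{Extension to Arbitrary Discount Factors}\label{sec:all}

In this section, we show that \eqref{eq:assumption} can be dropped.

\begin{theorem}\label{th:all}
Let \eqref{eq:ordering} hold. Then all conclusions of Theorem~\ref{th:main} hold for every $\gamma\in(0,1)$. If, in addition,
\begin{equation}\label{eq:slow}
\frac1{\lambda_2}\ge\frac1{\lambda_0}+\frac1{\lambda_1},
\end{equation}
then one can take $\tau_2=\tau_1$, so that the joint action is never used.
\end{theorem}

Condition \eqref{eq:slow} says that one joint success takes, on average, at least as long as a sensing success followed by a communication success. We distinguish two regimes according to whether it holds.

\subsection{Fast Joint Action}

In the first regime, the hypothesis of Lemma~\ref{lem:monotone} holds automatically.

\begin{lemma}\label{lem:fast}
If \eqref{eq:slow} fails, then \eqref{eq:slope} holds for every $\gamma\in(0,1)$.
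\end{lemma}

\emph{Proof.} See Appendix~\ref{app:fast}.

\subsection{Slow Joint Action}

For the second regime, consider the MDP in which only actions $0$ and $1$ are allowed, and mark its quantities with a bar. The proofs of Section~\ref{sec:single} apply to it once every reference to action $2$ is deleted. They then hold for all $\gamma\in(0,1)$, because \eqref{eq:slope} was needed only for $r_2$. Thus $\bar P$ satisfies \eqref{eq:recursion} with $u\in\{0,1\}$ and both inequalities of Lemma~\ref{lem:monotone}. Sensing is optimal exactly where $\bar P=0$, and communication is optimal elsewhere. We need one further property.

\begin{lemma}\label{lem:super}
For all $m\ge b\ge a\ge1$,
\[
\bar P(m,b)+\bar P(b,a)\le\bar P(m,a).
\]
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:super}.

\subsection{Proof of Theorem \ref{th:all}}

\begin{proof}
If \eqref{eq:slow} fails, then Lemma~\ref{lem:fast} supplies \eqref{eq:slope}, and the proof of Theorem~\ref{th:main} applies unchanged.

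Suppose that \eqref{eq:slow} holds. Fix $s=(m,b)$, and put
\[
G_u:=\bar V(s^{+1})-\bar V(s_u)\ge0,\qquad u\in\{0,1,2\}.
\]
Lemma~\ref{lem:super} for the triple $(m+1,b+1,1)$ says exactly that $G_2\le G_0+G_1$. With $M:=\max\{\lambda_0G_0,\lambda_1G_1\}$, we obtain
\[
\lambda_2G_2\le\lambda_2\Bigl(\frac1{\lambda_0}+\frac1{\lambda_1}\Bigr)M\le M .
\]
With $\bar V$ in place of $V$, the right-hand side of \eqref{eq:Q} is
\[
m+\gamma\bar V(s^{+1})+c_u-\gamma\lambda_uG_u .
\]
Since $c_2\ge\max\{c_0,c_1\}$ and $\lambda_2G_2\le M$, allowing $u=2$ does not lower the minimum of this expression. Hence $\bar V$ solves the three-action Bellman equation.

Let $\delta_k$ be the maximum of $|V-\bar V|$ over the states with $m\le k$. Both functions solve that equation, and $m$ grows by at most one per slot, so $\delta_k\le\gamma\delta_{k+1}$. By \eqref{eq:vanish}, $V=\bar V$. The two problems therefore have the same $P$, $Q_0$, and $Q_1$, and all conclusions hold with $\tau_1=\tau_2=\bar\tau_1$.
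\end{proof}

\section{Conclusions}\label{sec:conclusions}

In this paper, we derived the threshold theorem of \cite{zanni} from two monotonicity properties of the value of the stored sample. Both follow from one recursion, and together they show that the base station senses exactly when that value is zero. Under the ordering \eqref{eq:ordering}, we also showed that the threshold structure holds for every discount factor in $(0,1)$, and that the joint mode is unnecessary when $1/\lambda_2\ge1/\lambda_0+1/\lambda_1$. The argument uses the linearity of the age penalty through Lemma~\ref{lem:envelope}, and we have not treated other penalties.

\begin{thebibliography}{99}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{yates}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp.~1183--1210, 2021.

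\bibitem{zhou}
B.~Zhou and W.~Saad, ``Joint status sampling and updating for minimizing age of information in the Internet of Things,'' arXiv:1807.04356, 2018.

\bibitem{gong}
J.~Gong, J.~Zhu, X.~Chen, and X.~Ma, ``Sleep, sense or transmit: Energy-age tradeoff for status update with two-thresholds optimal policy,'' arXiv:2108.06007, 2021.

\bibitem{banerjee}
S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback,'' arXiv:2611.21547, 2026.

\bibitem{soleymani}
T.~Soleymani, M.~Assaad, and J.~S. Baras, ``Status updating via integrated sensing and communication: Freshness optimisation,'' arXiv:2601.22901, 2026.

\bibitem{zanni}
M.~Zanni, M.~Assaad, and T.~Soleymani, ``Age of information optimization for status updates in integrated sensing and communication systems,'' arXiv:2605.24714, 2026.

\bibitem{smallwood}
R.~D. Smallwood and E.~J. Sondik, ``The optimal control of partially observable Markov processes over a finite horizon,'' \emph{Oper. Res.}, vol.~21, no.~5, pp.~1071--1088, 1973.

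\bibitem{ng}
A.~Y. Ng, D.~Harada, and S.~Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc. ICML}, 1999, pp.~278--287.

\bibitem{chow}
Y.~S. Chow and H.~Robbins, ``A martingale system theorem and applications,'' in \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, vol.~1. Univ. of California Press, 1961.

\bibitem{strauch}
R.~E. Strauch, ``Negative dynamic programming,'' \emph{Ann. Math. Statist.}, vol.~37, no.~4, pp.~871--890, 1966.

\bibitem{sennott}
L.~I. Sennott, \emph{Stochastic Dynamic Programming and the Control of Queueing Systems}. New York: Wiley, 1999.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:fast}}\label{app:fast}

Lemmas~\ref{lem:envelope} and~\ref{lem:recursion} do not use \eqref{eq:assumption}. Since sensing is optimal on the diagonal,
\[
D(n)=n+c_0+\gamma\lambda_0F(n+1)+\gamma(1-\lambda_0)D(n+1).
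\]
Taking differences and using the concavity of $D$, we get, for $n\ge2$,
\[
D'(n)\le D'(n-1)=1+\gamma\lambda_0F'(n)+\gamma(1-\lambda_0)D'(n).
\]
Put $d:=1-\gamma+\gamma\lambda_0$. Lemma~\ref{lem:envelope} gives $1\le(1-\gamma+\gamma\lambda_1)F'(n)$, so
\[
d\,D'(n)\le1+\gamma\lambda_0F'(n)\le(d+\gamma\lambda_1)F'(n).
\]
Since $d\ge\gamma\lambda_0$, it follows that $D'(n)\le(1+\lambda_1/\lambda_0)F'(n)$. The failure of \eqref{eq:slow} is equivalent to
\[
(\lambda_0-\lambda_2)(1+\lambda_1/\lambda_0)<\lambda_0 ,
\]
and \eqref{eq:slope} follows.\qed

\section{Proof of Lemma \ref{lem:super}}\label{app:super}

Let $K(m,b,a)$ be the positive part of $\bar P(m,b)+\bar P(b,a)-\bar P(m,a)$. By \eqref{eq:vanish} with $\delta_k=K(m+k,b+k,a+k)$, it suffices to prove, for every triple $m\ge b\ge a\ge1$, that
\begin{equation}\label{eq:K}
K(m,b,a)\le\gamma K(m+1,b+1,a+1).
\end{equation}
We have $\bar P(m,a)\ge\bar P(m,b)$ because $\bar V$ is nondecreasing, and $\bar P(m,a)\ge\bar P(b,a)$ because $\bar P$ is nondecreasing in its first coordinate. Hence $K(m,b,a)=0$ if $\bar P(m,b)$ or $\bar P(b,a)$ vanishes.

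Otherwise, communication is optimal at both $(m,b)$ and $(b,a)$. In \eqref{eq:recursion}, the choice $u=1$ then gives the exact value of $\bar P$ at these two states, and a lower bound at $(m,a)$. The brackets in \eqref{eq:r1} telescope, so
\[
\bar r_1(m,b)+\bar r_1(b,a)-\bar r_1(m,a)=\bar r_1(b,b)\le0 .
\]
Therefore $K(m,b,a)\le\gamma(1-\lambda_1)K(m+1,b+1,a+1)$, which implies \eqref{eq:K}.\qed

\end{document}
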